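# Total Variation Continuity and Posterior Revision Beyond Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman (1991) proved that the law of the Bayesian posterior is weakly continuous in the prior and the action whenever the law of the outcome is continuous in total variation. Keeping his hypothesis, we determine how far his conclusion extends. Among rules that reweight the prior by a function of the likelihood ratio and of its distribution, the theorem holds exactly for the $L^1$-continuous ones. For the rule that raises the likelihood to a power $\alpha>0$, it holds exactly when $\alpha\le1$.

For $\alpha>1$ and a compact parameter space, the power posterior is proper and has a continuous law if and only if the likelihood, rescaled by a factor free of the parameter, is continuous in $L^\alpha$. The same condition characterizes finiteness and continuity in law of a Bayesian's Rényi information gain of order $\alpha$. On $[0,1]^d$, a concave total variation modulus $\omega$ in the parameter guarantees these properties, for all action and outcome spaces, if and only if $\int_0^1\omega(t)\,t^{-1-d(1-1/\alpha)}dt<\infty$. For the Lipschitz modulus this means $\alpha(d-1)<d$.

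## 1. INTRODUCTION

A decision-maker who learns while she acts can be studied by dynamic programming once her belief about the unknown parameter is made part of the state. The usual existence theorems then require the law of her next belief to depend continuously on her present belief $\mu$ and her action $x$. Early work on optimal learning, such as Easley and Kiefer (1988), obtained this from an outcome density $f(\theta,x,y)$ that is jointly continuous.

Feldman (1991, Theorem 3.2) showed that total variation continuity of the outcome law in $(\theta,x)$ is enough. The same hypothesis now underlies the weak Feller property of nonlinear filters; see Feinberg, Kasyanov and Zgurovsky (2016) and Kara, Saldi and Yüksel (2019). Examples in the first two of these three papers show that setwise continuity does not suffice.

These proofs all use the fact that the revised belief is a conditional probability. The older hypothesis does not need this, since $f^\alpha$ is continuous whenever $f$ is. The belief proportional to $f^\alpha\mu$ is a standard model of underreaction ($\alpha<1$) and overreaction ($\alpha>1$), going back to Grether (1980). It is also the power posterior of statistics (see McLatchie, Fong, Frazier and Knoblauch 2024). We ask how much of Feldman's improvement is special to Bayes' rule, and give three exact answers for models that satisfy his hypothesis.

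Theorem 3.1 identifies the rules to which his theorem extends, among those that distinguish parameter values only by their likelihoods. Within the power family, Bayes' rule is the last one. Theorem 3.3 identifies, for compact parameter spaces, the models that tolerate a given $\alpha>1$. It also shows that these are exactly the models in which the Rényi divergence of the Bayesian posterior from the prior is finite and has a continuous law. Theorem 3.4 finds the moduli of continuity on $[0,1]^d$ that guarantee this. For Lipschitz models with $d\ge2$, the guarantee holds below $\alpha=d/(d-1)$ and fails from that exponent on.

Stability bounds such as those of Sprungk (2020) and Cvetković and Lie (2025) can be applied to power likelihoods. They concern a fixed outcome, however, and their Wasserstein bounds use regularity of $\theta\mapsto f(\theta,x,y)$, which total variation continuity does not supply.

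Several of our tools are borrowed. The coupling in Lemma 4.1 is in the spirit of Goggin (1994) and of the $TL^1$ convergence of García Trillos and Slepčev (2016). Obtaining a change of density from a minimax argument goes back to Nikishin (1970) and Maurey (1974). With a single action, Proposition 4.6 is close to the criteria of Kardaras (2014) and Gao, Leung and Xanthos (2019) for uniform integrability under an equivalent measure. The resulting measure resembles the Rényi center (Nakiboğlu 2019). Theorem 3.4 uses chaining, as in Pisier (1983), and $d/(d-1)$ is the classical Sobolev exponent.

Section 2 fixes notation. Section 3 states the theorems and gives examples, including a problem with no optimal action. Section 4 contains the proofs, some of them deferred to the Appendix. Section 5 discusses applications.

## 2. DEFINITIONS AND NOTATION

For a separable metric space $S$, let $P(S)$ be the set of Borel probability measures with the topology of weak convergence, written $\Rightarrow$. This space is separable and metrizable, and it is compact if $S$ is. The total variation distance is $\tau(P,Q)=\sup_A|P(A)-Q(A)|$. The indicator of $A$ is $I_A$. The circle $\mathbb T=\mathbb R/\mathbb Z$ carries Lebesgue measure $m$. A *density* on a probability space is a nonnegative function with integral one.

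A *revision rule* is a Borel function $R(\sigma,t)\ge0$, defined for $t\ge0$ and for $\sigma\in P([0,\infty))$ with mean one, such that $\int R(\sigma,t)\,\sigma(dt)=1$. If $r$ is a density with law $\sigma$ on any probability space, then $Rr:=R(\sigma,r)$ is again a density. Bayes' rule is $Rr=r$.

Let $G:[0,\infty)\to[0,\infty)$ be continuous and positive on $(0,\infty)$. The *$G$-rule* is $Rr=G(r)/\int G(r)$, with $Rr=1$ if the integral is infinite. The *power rule* has $G(t)=t^\alpha$, where $\alpha>0$.

A rule is *$L^1$-continuous* if, for densities on $\mathbb T$, $r_n\to r_0$ in $L^1$ implies $Rr_n\to Rr_0$ in $L^1$. The implication then holds on every probability space, because the joint law of any sequence of real random variables can be realized on $\mathbb T$.

## 3. STATEMENT OF THEOREMS AND INADEQUACY OF TOTAL VARIATION CONTINUITY

### 3.1. *Statement of Theorems*

A *model* consists of a parameter space $\Theta$, an action space $X$, an outcome space $Y$ and a map $\Psi:\Theta\times X\to P(Y)$ satisfying Feldman's two assumptions.

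**ASSUMPTION 1.** The spaces $\Theta$, $X$ and $Y$ are separable and metric.

**ASSUMPTION 2.** The map $\Psi$ is continuous in total variation.

Fix a probability $\lambda$ that dominates every $\Psi(\theta,x)$. A mixture over a countable dense subset of $\Theta\times X$ will do. The densities $f(\theta,x,\cdot)$ form a continuous map into $L^1(\lambda)$, and we choose a finite, nonnegative, jointly Borel version. To obtain one, approximate the map uniformly within $2^{-k}$ by countably valued Borel maps, take the pointwise limit where it exists, and put zero elsewhere.

The predictive density is $p(\mu,x,y)=\int f(\theta,x,y)\,\mu(d\theta)$. Where $0<p<\infty$, the function $r=f(\cdot,x,y)/p(\mu,x,y)$ is a density on $(\Theta,\mu)$, and the revised belief is
$$\Gamma_R(\mu,x,y)=(Rr)\,\mu .$$
This is Borel in $y$ by Fubini's theorem. Its law under the predictive distribution $p(\mu,x,\cdot)\lambda$ is denoted by $\varphi_R(\mu,x)\in P(P(\Theta))$. This law does not depend on the choice of $\lambda$ or $f$, or on definitions made on predictive null sets. For the power rule we write $\Gamma_\alpha$ and $\varphi_\alpha$.

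**THEOREM 3.1.** *For a revision rule $R$ the following are equivalent.*

(a) *$R$ is $L^1$-continuous.*

(b) *$\varphi_R$ is jointly continuous in every model.*

(c) *$\varphi_R$ is continuous in every model with a single action and compact $\Theta$ and $Y$.*

(d) *$\varphi_R(\mu,\cdot)$ is continuous for each $\mu$ in every model with compact $\Theta$, $X$ and $Y$.*

Feldman's theorem is statement (b) for Bayes' rule.

**COROLLARY 3.2.** *The $G$-rule has these properties if and only if $G(t)=O(t)$ as $t\to\infty$. The power rule has them if and only if $\alpha\le1$.*

Now let $\alpha>1$ and put
$$Z(\mu,x,y)=\int f(\theta,x,y)^\alpha\,\mu(d\theta),\qquad D_\alpha=\frac1{\alpha-1}\log\frac{Z}{p^\alpha}.$$
Thus $D_\alpha\ge0$ is the Rényi divergence of the *Bayesian* posterior from the prior. Call a model *$\alpha$-proper* if $Z(\mu,x,\cdot)<\infty$ $\lambda$-a.e. for every $(\mu,x)$.

**THEOREM 3.3.** *Let $\alpha>1$. For a model with compact $\Theta$ the following are equivalent.*

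(a) *The model is $\alpha$-proper and $\varphi_\alpha$ is jointly continuous.*

(b) *The model is $\alpha$-proper and the predictive law of $D_\alpha(\mu,x,\cdot)$ is weakly continuous in $(\mu,x)$.*

(c) *There is a Borel function $c:X\times Y\to(0,\infty)$ such that $(\theta,x)\mapsto c(x,\cdot)f(\theta,x,\cdot)$ is a continuous map into $L^\alpha(\lambda)$.*

We call such a model *$\alpha$-regular*. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$.

**THEOREM 3.4.** *Let $\alpha>1$, let $\Theta=[0,1]^d$ with the sup norm, and put $\gamma=d(1-1/\alpha)$. For a modulus $\omega$, consider the models, with arbitrary $X$ and $Y$, that satisfy*
$$\tau\big(\Psi(\theta,x),\Psi(\theta',x)\big)\le\omega(|\theta-\theta'|)\quad\text{for all }\theta,\theta',x.\tag{1}$$
*All of them are $\alpha$-regular if and only if*
$$\int_0^1\omega(t)\,t^{-1-\gamma}\,dt<\infty.\tag{2}$$
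*If (2) fails, there is a model satisfying (1), with $X$ and $Y$ compact, $f\ge1/2$ and $f$ bounded for each action, in which $\varphi_\alpha(\mu,\cdot)$ is discontinuous for the uniform prior $\mu$.*

For $\omega(t)=t^\beta$ with $0<\beta\le1$, condition (2) reads $\alpha(d-\beta)<d$.

### 3.2. *Counterexamples When $\alpha>1$*

**Counterexample 1.** A single model defeats every $\alpha>1$. Let $\Theta=X=[0,1]$, $Y=\mathbb T$ and $\lambda=m$. Put $f(\theta,0,y)=1$ and, for $x>0$,
$$f(\theta,x,y)=1-e(x)+\frac{e(x)}x\,I_{[0,x)}(y-\theta),\qquad e(x)=\frac1{2+\log(1/x)},$$
with subtraction modulo one. Assumption 2 is clear for $x>0$. It holds at $x=0$ because $\tau(\Psi(\theta,x),m)\le e(x)$.

Take the uniform prior $\mu$. The window $\{\theta:y-\theta\in[0,x)\}$ contributes at least $e(x)^\alpha x^{1-\alpha}$ to $Z$, which tends to infinity as $x\to0$. Its complement contributes at most one. Hence $\Gamma_\alpha(\mu,x,y)\Rightarrow\delta_y$ for a.e. $y$. The decision-maker approaches certainty while the experiment becomes worthless.

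Suppose she pays $x$, observes $y$, revises, and then estimates $\theta$ under quadratic loss. The dynamic programming recursion on beliefs gives the first action the value
$$W(x)=-x-\int\operatorname{Var}(\nu)\,\varphi_\alpha(\mu,x)(d\nu).$$
Here $W(0)=-1/12$, $W(x)<0$ for $x>0$, and $W(x)\to0$ as $x\downarrow0$. So no action is optimal when $\alpha>1$. When $\alpha\le1$, $W$ is continuous by Corollary 3.2, and an optimal action exists.

**Counterexample 2.** Let $\Theta=Y=\mathbb T$, with one action and $f(\theta,y)=g(y-\theta)$ for a density $g$. Assumption 2 holds by continuity of translation in $L^1$. If $g\in L^\alpha$, then Theorem 3.3(c) holds with $c=1$. Otherwise $Z=\infty$ under the uniform prior. Thus different exponents define different classes of regular models.

**Counterexample 3.** The factor $c$ must be allowed to depend on the action. Let $\Theta$ be a point, $X=Y=\mathbb T$, and $f(x,y)=g(y-x)$ for a density $g\notin L^\alpha$. This model is trivially $\alpha$-regular. Yet $\iint c(y)^\alpha g(y-x)^\alpha\,dy\,dx=\infty$ for every positive $c$, so $x\mapsto cf(x,\cdot)$ is not bounded in $L^\alpha$.

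## 4. PROOF OF THEOREMS

### 4.1. *Some Lemmas*

Convergence in measure on $Y$ always refers to $\lambda$. Given a sequence $(\mu_n,x_n)$, write $p_n=p(\mu_n,x_n,\cdot)$ and $Z_n=Z(\mu_n,x_n,\cdot)$. For $M>0$, the part of $Z$ above level $M$ is
$$H(\mu,x,M)(y)=\int\big(f(\theta,x,y)^\alpha-M\big)^+\mu(d\theta).$$
Lemmas 4.1, 4.3 and 4.4 are proved in the Appendix.

**LEMMA 4.1.** *Let $(\mu_n,x_n)\to(\mu_0,x_0)$. On some probability space $(\Omega,Q)$ there are random elements $\theta_n$ with laws $\mu_n$ such that $\theta_n\to\theta_0$ a.s. Put $F_n(\cdot,y)=f(\theta_n,x_n,y)$. Then:*

(i) *$F_n\to F_0$ in $L^1(Q\otimes\lambda)$, and $p_n\to p_0$ in $L^1(\lambda)$.*

(ii) *If Borel maps $V_n$ from $Y$ into a separable metric space converge to $V_0$ in measure on $\{p_0>0\}$, then the law of $V_n$ under $p_n\lambda$ converges weakly to that of $V_0$ under $p_0\lambda$.*

(iii) *If $\alpha>1$, $Z_0<\infty$ a.e. and $0<M_n\to\infty$, there are $0<L_n\le M_n$ with $L_n\to\infty$ such that $\int|F_n^\alpha\wedge L_n-F_0^\alpha|\,dQ\to0$ in measure.*

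The next lemma lets us detect mass at high likelihood levels from a single expectation. We use the convention $0/0=0$.

**LEMMA 4.2.** *Let the model be $\alpha$-proper and let $(\mu_n,x_n)\to(\mu_0,x_0)$. Suppose that Borel functions $0\le b_n\le Z_n$, $n\ge0$, satisfy $b_n\to b_0$ in measure and*
$$\int\frac{b_n}{Z_n}\,p_n\,d\lambda\to\int\frac{b_0}{Z_0}\,p_0\,d\lambda .$$
*Then $H(\mu_n,x_n,M_n)\to0$ in measure on $\{b_0>0\}$ whenever $M_n\to\infty$.*

*Proof.* Take $L_n$ from Lemma 4.1(iii) and put $A_n=\int F_n^\alpha\wedge L_n\,dQ$. Then $A_n\to Z_0$ in measure, and $H(\mu_n,x_n,M_n)\le Z_n-A_n$.

Let $U_n=b_n/Z_n$ and $V_n=1\wedge(b_n/A_n)$. We have $0\le U_n\le V_n\le1$, and $V_n\to U_0$ in measure on $\{Z_0>0\}=\{p_0>0\}$. By the hypothesis and Lemma 4.1(i), both $\int U_np_0\,d\lambda$ and $\int V_np_0\,d\lambda$ tend to $\int U_0p_0\,d\lambda$. Hence $V_n-U_n\to0$ in $L^1(p_0\lambda)$, and so $U_n\to U_0$ in measure on $\{p_0>0\}$.

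On the smaller set $\{b_0>0\}$ we have $U_0>0$ a.e. Since $b_n=U_nZ_n$, it follows that $Z_n\to Z_0$ in measure there. Thus $Z_n-A_n\to0$ in measure on that set. ■

**LEMMA 4.3.** *Let $q$ be a density on $(Y,\lambda)$ and let $\varepsilon>0$. Let $\mathcal U$ be a nonempty convex set of Borel functions $Y\to[0,\infty]$ such that $\int_{\{u>\varepsilon\}}q\,d\lambda\le\varepsilon$ for all $u\in\mathcal U$. Then some $\rho$ satisfies $0\le\rho\le q$, $\int\rho\,d\lambda\ge1-\varepsilon$, and $\int u\rho\,d\lambda\le\varepsilon$ for all $u\in\mathcal U$.*

**LEMMA 4.4.** *If $\gamma>0$ and the modulus $\omega$ violates (2), then for each $n\ge1$ there is a probability $\kappa_n$, carried by a compact subset of $(0,1/n]$, such that*
$$\int h^{\gamma-1}(t\wedge h)\,\kappa_n(dh)\le\frac{\omega(t)}{\omega(1)}\qquad(0\le t\le1).$$

### 4.2. *Proof of Theorem 3.1 and Its Corollary*

*Proof of THEOREM 3.1.* Assume (a), let $(\mu_n,x_n)\to(\mu_0,x_0)$, and use the coupling of Lemma 4.1. Every subsequence has a further subsequence along which $F_n(\cdot,y)\to F_0(\cdot,y)$ in $L^1(Q)$ for a.e. $y$. For such $y$ with $0<p_0(y)<\infty$, the densities $r_n=F_n(\cdot,y)/p_n(y)$ converge to $r_0$ in $L^1(Q)$. So for every bounded continuous $g$,
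$$\int g\,d\Gamma_R(\mu_n,x_n,y)=\int g(\theta_n)\,Rr_n\,dQ\to\int g(\theta_0)\,Rr_0\,dQ .$$
The revised beliefs therefore converge in measure on $\{p_0>0\}$, and Lemma 4.1(ii) gives (b).

Clearly (b) implies (c) and (d). Now assume (c) or (d). We prove (a) in three steps, each of which applies to any densities $r_n\to r_0$ in $L^1(\mathbb T)$.

*Step 1: the measures $\eta_n=(Rr_n)m$ converge weakly to $\eta_0$.* Let $x_n=1/n$, $x_0=0$ and $X=\{x_n:n\ge0\}$. Let $\Theta=\mathbb T\times\{1,2\}$, $Y=\mathbb T$, $\lambda=m$ and
$$f((\theta,j),x_n,y)=r_n(\theta-jy).$$
The maps $y\mapsto\theta-jy$ preserve $m$, and translation is continuous in $L^1$, so this is a model.

Write $S_a$ for rotation of measures by $a$. Under the uniform prior $\mu$ we have $p\equiv1$ and $\Gamma_R(\mu,x_n,y)=K(\eta_n,y)$, where
$$K(\eta,y)=\tfrac12\,S_y\eta\otimes\delta_1+\tfrac12\,S_{2y}\eta\otimes\delta_2 .$$
If (d) holds, the law of $K(\eta_n,y)$ for uniform $y$ converges to that of $K(\eta_0,y)$. The same follows from (c): use the parameter space $\Theta\times X$ and the priors $\mu\otimes\delta_{x_n}$, and project beliefs onto $\Theta$.

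Let $\eta$ be any limit point of $(\eta_n)$. Since $K$ is continuous, $K(\eta,y)$ and $K(\eta_0,y)$ have the same law. The supports of these laws are $K(\eta,\mathbb T)$ and $K(\eta_0,\mathbb T)$. Hence $K(\eta,0)=K(\eta_0,a)$ for some $a$, that is, $\eta=S_a\eta_0=S_{2a}\eta_0$. Applying $S_{-a}$ to the second equality gives $\eta_0=S_a\eta_0=\eta$. Compactness of $P(\mathbb T)$ completes the step.

*Step 2: the convergence is setwise.* Given a Borel set $A$, realize the joint law of $(I_A,r_0,r_1,\dots)$ afresh on $\mathbb T$ so that $A$ becomes an arc. To do so, realize the two conditional laws on an arc of length $m(A)$ and on its complement. The integrals $\int_ARr_n\,dm$ are unchanged. An arc is a continuity set for any absolutely continuous measure, so Step 1 gives $\int_ARr_n\,dm\to\int_ARr_0\,dm$. By the Vitali–Hahn–Saks theorem, $(Rr_n)$ is also uniformly integrable.

*Step 3: the convergence is in norm.* If not, then along a subsequence
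$$\int_{A_n}(Rr_n-Rr_0)\,dm\ge\varepsilon>0,\qquad A_n=\{Rr_n>Rr_0\}.$$
The vectors $(r_n,r_0,Rr_0,I_{A_n})$ are tight. Along a further subsequence, Skorokhod's representation gives copies $(u_n,v_n,w_n,I_{B_n})$ on $\mathbb T$ that converge a.e. to some $(u,v,w,I_B)$.

Since $r_n-r_0\to0$ in measure, $u=v$ a.e. The pair $(v,w)$ has the law of $(r_0,Rr_0)$, so $v$ is a density and $w=Rv$ a.e. By Scheffé's theorem, $u_n\to v$ and $w_n\to w$ in $L^1$. Step 2, applied to $u_n\to v$, shows that $(Ru_n)$ is uniformly integrable and that $\int_BRu_n\,dm\to\int_Bw\,dm$. As $m(B_n\triangle B)\to0$,
$$\varepsilon\le\int_{B_n}(Ru_n-w_n)\,dm\to0,$$
a contradiction. ■

*Proof of COROLLARY 3.2.* Suppose $G(t)\le C(1+t)$ and $r_n\to r_0$ in $L^1$. Then $G(r_n)$ is uniformly integrable and converges in measure to $G(r_0)$, whose integral is positive. Hence $Rr_n\to Rr_0$ in $L^1$.

Otherwise choose $t_n\to\infty$ with $G(t_n)/t_n\to\infty$. For large $n$, let $r_n$ be the density that equals $t_n$ on a set $A_n$ of measure $1/G(t_n)$ and is constant elsewhere. Then $r_n\to1$ in $L^1$ and $m(A_n)\to0$, but $\int_{A_n}Rr_n\,dm\to1/(1+G(1))>0$. ■

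### 4.3. *Proof of Theorem 3.3 and Auxiliary Results*

In this subsection $\Theta$ is compact and $\alpha>1$. Fix a prior $\pi$ that is carried by a countable dense set $\Theta_0$ and charges each of its points. Put $q_x=p(\pi,x,\cdot)$. By Assumption 2, $x\mapsto q_x$ is continuous into $L^1(\lambda)$, and every $f(\theta,x,\cdot)$ vanishes a.e. on $\{q_x=0\}$. Theorem 3.3 follows from two propositions about the following condition.

**(H)** *Whenever $x_n\to x_0$ and $M_n\to\infty$, and for arbitrary priors $\mu_n$, we have $H(\mu_n,x_n,M_n)\to0$ in measure on $\{q_{x_0}>0\}$.*

**PROPOSITION 4.5.** *Each of (a) and (b) in Theorem 3.3 is equivalent to* (H).

*Proof.* *(H) implies (a) and (b).* Taking $(\mu_n,x_n)$ constant shows that $Z(\mu,x,\cdot)<\infty$ a.e. on $\{q_x>0\}$. Elsewhere $Z=0$ a.e., so the model is $\alpha$-proper.

Let $(\mu_n,x_n)\to(\mu_0,x_0)$, and take $L_n$ from Lemma 4.1(iii) with $M_n=n$. Then
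$$\int|F_n^\alpha-F_0^\alpha|\,dQ\le\int|F_n^\alpha\wedge L_n-F_0^\alpha|\,dQ+H(\mu_n,x_n,L_n)\to0$$
in measure on $\{q_{x_0}>0\}$, hence on $\{p_0>0\}$. On the latter set $Z_n\to Z_0>0$ in measure, so $D_\alpha$ converges in measure. The revised beliefs do too, by passing to a.e. convergent subsequences in the formula
$$\int g\,d\Gamma_\alpha(\mu_n,x_n,y)=\frac1{Z_n(y)}\int g(\theta_n)F_n(\cdot,y)^\alpha\,dQ .$$
Lemma 4.1(ii) gives (a) and (b).

For the converses, fix sequences as in (H) and write $H_n=H(\mu_n,x_n,M_n)$. It suffices to prove convergence along a further subsequence of any given subsequence. Since $P(\Theta)$ is compact, we may assume that each sequence of priors used below converges.

*(b) implies (H).* Apply Lemma 4.2 to the priors $\nu_n=(\mu_n+\pi)/2\Rightarrow\nu_0$ with $b_n=p(\nu_n,x_n,\cdot)^\alpha$. Jensen's inequality gives $b_n\le Z(\nu_n,x_n,\cdot)$. The ratio of the two sides is $e^{-(\alpha-1)D_\alpha}$, whose predictive expectation converges by (b). Since $b_0\ge(q_{x_0}/2)^\alpha$ and $H_n\le2H(\nu_n,x_n,M_n)$, condition (H) follows.

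*(a) implies (H).* For $s\in\Theta$ and a closed set $B\subset\Theta$, put
$$Y_s=\{f(s,x_0,\cdot)>0\},\qquad H_n^B=\int_B\big(f(\theta,x_n,\cdot)^\alpha-M_n\big)^+\mu_n(d\theta).$$
We claim that
$$H_n^B\to0\text{ in measure on }Y_s\quad\text{if }s\notin B.\tag{3}$$
Let $\nu_n=\frac12\mu_n|_B+(1-\frac12\mu_n(B))\delta_s\Rightarrow\nu_0$. All these priors are carried by the closed set $B\cup\{s\}$. Choose a continuous $\chi$ with $\chi(s)=1$ and $\chi=0$ on $B$. Then $\nu_n\{s\}=\int\chi\,d\nu_n\to\nu_0\{s\}\ge1/2$.

The functions $b_n=\nu_n\{s\}f(s,x_n,\cdot)^\alpha$ converge in measure to $b_0$, and $\{b_0>0\}=Y_s$. Outside a predictive null set,
$$b_n/Z(\nu_n,x_n,\cdot)=\int\chi\,d\Gamma_\alpha(\nu_n,x_n,\cdot).$$
The predictive expectation of this ratio converges by (a). Lemma 4.2 and the bound $H_n^B\le2H(\nu_n,x_n,M_n)$ prove (3).

If $s\ne s'$, then $\Theta$ is the union of a closed set omitting $s$ and a closed set omitting $s'$. So (3) gives $H_n\to0$ in measure on $Y_s\cap Y_{s'}$.

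If $s$ is not isolated, choose $s_j\to s$ with $s_j\neq s$. By Assumption 2 the sets $Y_{s_j}$ cover $Y_s$ up to a null set. Hence $H_n\to0$ in measure on $Y_s$.

If $s$ is isolated, apply (3) with $B=\Theta\setminus\{s\}$. The remaining contribution to $H_n$ vanishes outside $\{f(s,x_n,\cdot)^\alpha>M_n\}$, a set of measure at most $M_n^{-1/\alpha}$. Again $H_n\to0$ in measure on $Y_s$.

Since $\{q_{x_0}>0\}$ is the countable union of the sets $Y_s$, $s\in\Theta_0$, condition (H) follows. ■

**PROPOSITION 4.6.** *Condition (c) in Theorem 3.3 is equivalent to* (H).

*Proof.* Assume (c), put $\ell=cf$, and take sequences as in (H). On each set $Y_s$ defined above, both $\ell(s,x_n,\cdot)$ and $f(s,x_n,\cdot)$ converge in measure to positive limits. Hence $c(x_n,\cdot)\to c(x_0,\cdot)>0$ in measure on $\{q_{x_0}>0\}$.

The functions $\ell(\theta,x_n,\cdot)^\alpha$, for $\theta\in\Theta$ and $n\ge0$, form a compact subset of $L^1(\lambda)$, so they are uniformly integrable. For $\delta>0$, on the set $\{c(x_n,\cdot)^\alpha\ge\delta\}$ we have
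$$\delta H(\mu_n,x_n,M_n)\le\int\big(\ell(\theta,x_n,\cdot)^\alpha-\delta M_n\big)^+\mu_n(d\theta).$$
The right side tends to zero in $L^1(\lambda)$. Letting $\delta\downarrow0$ gives (H).

Conversely, assume (H). For $\rho\ge0$ in $L^1(\lambda)$ put
$$J(\rho,x,M)=\sup_\theta\int\big(f(\theta,x,\cdot)^\alpha-M\big)^+\rho\,d\lambda .$$
This is convex in $\rho$, and lower semicontinuous in $\rho$ by Fatou's lemma.

*Step 1: local weights.* Given $x_0$ and $\eta>0$, there are a neighborhood $N$ of $x_0$ and a level $L\ge1$ such that
$$\int_{\{H(\mu,x,L)>\eta\}}q_x\,d\lambda\le\eta\quad\text{for all }x\in N\text{ and all }\mu .$$
Otherwise we could choose $x_n\to x_0$ and $\mu_n$ violating this with $L=n$, contrary to (H) and the continuity of $x\mapsto q_x$. Apply Lemma 4.3 to the convex set $\{H(\mu,x,L):\mu\in P(\Theta)\}$. For each $x\in N$ it gives a function $\rho$ with
$$0\le\rho\le q_x,\qquad\int\rho\,d\lambda\ge1-\eta,\qquad J(\rho,x,L)\le\eta.\tag{4}$$

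*Step 2: weights continuous in the action.* Fix $\varepsilon>0$. Use Step 1 with $\eta=\varepsilon$, and average the levels $L$ by a locally finite partition of unity. This gives a continuous $M:X\to[1,\infty)$ that is, at each $x$, at least one of the levels valid at $x$. The convex sets
$$C(x)=\Big\{\rho:\ 0\le\rho\le q_x,\ \int\rho\,d\lambda>1-2\varepsilon,\ J(\rho,x,M(x))<2\varepsilon\Big\}$$
are therefore nonempty.

We check that $C$ is lower hemicontinuous. Let $\rho_0\in C(x_0)$, $x_n\to x_0$ and $\eta>0$. For large $n$, take $\rho_n'$ satisfying (4) at $x_n$ with a common $L$, and put $\rho_n=\rho_0\wedge\rho_n'\le q_{x_n}$. Then
$$\|\rho_n-\rho_0\|_1\le\int(q_{x_0}-\rho_n')^+d\lambda\le\|q_{x_0}-q_{x_n}\|_1+\eta .$$
The inequality $(a-M)^+\le(a\wedge L-M)^++(a-L)^+$ gives
$$J(\rho_n,x_n,M(x_n))\le\sup_\theta\int\big(f(\theta,x_n,\cdot)^\alpha\wedge L-M(x_n)\big)^+\rho_0\,d\lambda+\eta .$$
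The last integral is jointly continuous in the parameter and the action, by bounded convergence in measure. As $\Theta$ is compact, the limit superior of the right side is at most $J(\rho_0,x_0,M(x_0))+\eta$. Thus, for every sufficiently small $\eta$, eventually $\rho_n\in C(x_n)$ and $\|\rho_n-\rho_0\|_1\le2\eta$. This proves lower hemicontinuity.

By Michael (1956, Theorem 3.2″), a lower hemicontinuous correspondence from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Apply this to the closures of the sets $C(x)$ with $2\varepsilon=2^{-k}$. We obtain continuous maps $\rho_k:X\to L^1(\lambda)$ and $M_k:X\to[1,\infty)$ with
$$0\le\rho_k(x)\le q_x,\qquad\|q_x-\rho_k(x)\|_1\le2^{-k},\qquad J(\rho_k(x),x,M_k(x))\le2^{-k}.$$

*Step 3: one weight for all levels.* Put $v_j(x)=\inf_{k\ge j}\rho_k(x)$. The minimum over $j\le k\le K$ differs from $v_j(x)$ by at most $2^{-K}$ in $L^1$, so $v_j$ is continuous. Also $\|q_x-v_j(x)\|_1\le2^{1-j}$.

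For each $k\ge j$, the map $(\theta,x)\mapsto v_j(x)f(\theta,x,\cdot)^\alpha$ is uniformly within $2^{-k}$ in $L^1$ of the continuous map $v_j(x)\big(f(\theta,x,\cdot)^\alpha\wedge M_k(x)\big)$. It is therefore continuous, with norm at most $M_j(x)+1$. Set
$$w(x)=\sum_{j\ge1}\frac{2^{-j}\,v_j(x)}{M_j(x)+1}.$$
Both $w$ and $wf^\alpha$ are continuous into $L^1(\lambda)$, and $w(x)>0$ a.e. on $\{q_x>0\}$.

Take a jointly Borel version of $w$. Let $c=w^{1/\alpha}$ where $w>0$, and $c=1$ elsewhere. Then $(cf)^\alpha=wf^\alpha$ a.e. for each $(\theta,x)$. The inequality $|a-b|^\alpha\le|a^\alpha-b^\alpha|$ for $a,b\ge0$ now gives (c). ■

### 4.4. *Proof of Theorem 3.4*

*Sufficiency.* Assume (1) and (2). We verify (H). Let $[\theta]_k$ be $\theta$ with each coordinate rounded down to a multiple of $2^{-k}$. It takes $N_k\le2^{(k+1)d}$ values and determines $[\theta]_{k-1}$, which lies within $2^{-k}$ of it.

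Fix $(\mu,x)$ and write $f_k(\theta,y)=f([\theta]_k,x,y)$. With $a_v=\mu\{\theta:[\theta]_k=v\}$, Minkowski's inequality gives
$$\|f_k(\cdot,y)-f_{k-1}(\cdot,y)\|_{L^\alpha(\mu)}\le\sum_va_v^{1/\alpha}\,\big|f(v,x,y)-f([v]_{k-1},x,y)\big| .$$
Since $\sum_va_v^{1/\alpha}\le N_k^{1-1/\alpha}$, the $\lambda$-integral of the right side is at most $2\omega(2^{-k})2^{(k+1)\gamma}$.

By (1), $f_k\to f(\cdot,x,\cdot)$ in $L^1(\mu\otimes\lambda)$, and so a.e. along a subsequence. Put $\Delta_K(y)=\|f(\cdot,x,y)-f_K(\cdot,y)\|_{L^\alpha(\mu)}$. Fatou's lemma and Minkowski's inequality yield
$$\int\Delta_K\,d\lambda\le e_K:=2^{1+\gamma}\sum_{k>K}\omega(2^{-k})2^{k\gamma}.$$
By (2) and the monotonicity of $\omega$, $e_K\to0$.

Outside a set of outcomes of measure at most $2N_KM^{-1/\alpha}$, we have $f_K(\theta,y)\le M^{1/\alpha}/2$ for all $\theta$. There $f^\alpha>M$ implies $f\le2|f-f_K|$, and hence $H(\mu,x,M)\le(2\Delta_K)^\alpha$. Consequently
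$$\lambda\{H(\mu,x,M)>\varepsilon\}\le2N_KM^{-1/\alpha}+2e_K\,\varepsilon^{-1/\alpha}$$
for all $(\mu,x)$. Letting $M\to\infty$ and then $K\to\infty$ proves (H).

*Necessity.* Suppose (2) fails, and take $\kappa_n$ from Lemma 4.4. Let $h_n$ be a Borel map from $[0,1]$ into the support of $\kappa_n$ whose law under Lebesgue measure is $\kappa_n$. Put $\varepsilon=\min\{1/2,\omega(1)/d\}$.

Let $X=\{0\}\cup\{1/n:n\ge1\}$ and $Y=[0,1]\times\mathbb T^d$, with $\lambda$ Lebesgue measure. Define $f(\theta,0,\cdot)=1$ and
$$f\big(\theta,1/n,(u,z)\big)=1-\varepsilon h^\gamma+\varepsilon h^{\gamma-d}\,I_{[0,h)^d}(z-\theta),\qquad h=h_n(u),$$
with subtraction modulo one. Thus the outcome first announces a scale $h$. With probability $\varepsilon h^\gamma$ its second component is uniform on a cube of side $h$ with corner $\theta$, and otherwise it is pure noise. For each action, $f$ is bounded and at least $1/2$.

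Uniform laws on two such cubes whose corners are at distance $t$ differ in total variation by at most $\min\{1,dt/h\}\le d(t\wedge h)/h$. Hence, for $t=|\theta-\theta'|$,
$$\tau\big(\Psi(\theta,1/n),\Psi(\theta',1/n)\big)\le\varepsilon d\int h^{\gamma-1}(t\wedge h)\,\kappa_n(dh)\le\omega(t).$$
This is (1). Together with $\tau(\Psi(\theta,1/n),\lambda)\le n^{-\gamma}$, it gives Assumption 2.

Under the uniform prior $\mu$ we have $p\equiv1$. Because $d-\gamma=d/\alpha$, the set $\{\theta:z-\theta\in[0,h)^d\}$ contributes
$$\big(h^{d/\alpha}(1-\varepsilon h^\gamma)+\varepsilon\big)^\alpha\to\varepsilon^\alpha$$
to $Z$ as $n\to\infty$. Off that set $f^\alpha\to1$ uniformly. So for $z\in(0,1)^d$,
$$\Gamma_\alpha\big(\mu,1/n,(u,z)\big)\Rightarrow\frac{\mu+\varepsilon^\alpha\delta_z}{1+\varepsilon^\alpha}\ne\mu .$$
Since $\varphi_\alpha(\mu,0)=\delta_\mu$, the map $\varphi_\alpha(\mu,\cdot)$ is discontinuous at $0$. ■

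## 5. SOME REMARKS ON APPLICATIONS

Suppose $\Theta$ and $X$ are compact, the reward is a continuous function of belief and action, and payoffs are discounted. If $\varphi_R$ is continuous, the dynamic program with transition law $\varphi_R$ has a continuous value function and a stationary optimal policy, by the usual contraction and selection argument (Maitra 1968). This covers every $L^1$-continuous rule, and the power rule in every $\alpha$-regular model. The outcome may be included in the state, since Lemma 4.1(ii) applies equally to the pair consisting of $y$ and the revised belief. Counterexample 1 shows that for $\alpha>1$ Feldman's assumptions alone do not give existence.

If $\Theta$ is compact and $f(\cdot,\cdot,y)$ is continuous for each $y$, then $H(\mu_n,x_n,M_n)(y)$ is eventually zero for every $y$. The continuous-density models of the earlier literature are thus $\alpha$-regular for all $\alpha>1$, and the conditions of Theorem 3.3 form a scale between their hypothesis and Feldman's. With one action, condition (c) says that the densities are continuous in $L^\alpha(\nu)$ for some $\sigma$-finite dominating measure $\nu$. The correspondence is $d\nu=c^{-\alpha/(\alpha-1)}d\lambda$.

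The proof that (a) implies (H) used only expectations of linear functionals of the revised belief. In an $\alpha$-proper model with compact $\Theta$, continuity of the *mean* power posterior therefore already forces continuity of its whole law.

Finally, three restrictions should be kept in view. Assumption 2 is maintained throughout, and we have not tried to weaken it for Bayes' rule. Theorem 3.3 is proved only for compact $\Theta$. The counterexample in Theorem 3.4 varies the action, so we do not claim that (2) is necessary within the class of single-action models.

## APPENDIX

*Proof of LEMMA 4.1.* Weakly convergent laws on a separable metric space admit an almost surely convergent representation (Dudley 1989, Theorem 11.7.2). This gives the $\theta_n$. By Assumption 2 and bounded convergence,
$$\delta_n:=\|F_n-F_0\|_{L^1(Q\otimes\lambda)}=2\int\tau\big(\Psi(\theta_n,x_n),\Psi(\theta_0,x_0)\big)\,dQ\to0 .$$
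Since $p_n=\int F_n\,dQ$, this proves (i).

For (ii), let $g$ be bounded and continuous. The difference between the two expectations of $g$ is at most
$$\|g\|_\infty\|p_n-p_0\|_1+\int|g(V_n)-g(V_0)|\,p_0\,d\lambda\to0 .$$

For (iii), put $L_n=\min\{M_n,\delta_n^{-1/2}\}$, reading $0^{-1/2}$ as $\infty$. When $L\ge1$, the function $t\mapsto t^\alpha\wedge L$ is Lipschitz with constant at most $\alpha L$. So for large $n$,
$$\int|F_n^\alpha\wedge L_n-F_0^\alpha|\,dQ\le\alpha L_n\int|F_n-F_0|\,dQ+\int(F_0^\alpha-L_n)^+dQ .$$
The first term has $L^1(\lambda)$ norm at most $\alpha\delta_n^{1/2}$. The second tends to zero wherever $Z_0<\infty$. ■

*Proof of LEMMA 4.3.* Let $P=q\lambda$. The set $\mathcal W=\{w:0\le w\le1,\ \int w\,dP\ge1-\varepsilon\}$ is convex and weakly compact in $L^2(P)$. Let $\mathcal V$ be the convex set of bounded Borel functions $v$ such that $0\le v\le u$ for some $u\in\mathcal U$. For each $v\in\mathcal V$, the function $w=I_{\{v\le\varepsilon\}}$ lies in $\mathcal W$ and satisfies $\int vw\,dP\le\varepsilon$.

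The pairing is bilinear and weakly continuous in $w$. The minimax theorem of Fan (1953), which needs compactness of only one of the two convex sets, gives
$$\min_{w\in\mathcal W}\sup_{v\in\mathcal V}\int vw\,dP=\sup_{v\in\mathcal V}\min_{w\in\mathcal W}\int vw\,dP\le\varepsilon .$$
Take a minimizer $w$ and put $\rho=wq$. Monotone convergence along $v=u\wedge k$ finishes the proof. ■

*Proof of LEMMA 4.4.* If $\gamma\ge1$, take $\kappa_n=\delta_{1/n}$. The integral is then at most $t$, and $t\le\omega(t)/\omega(1)$ by concavity.

Let $\gamma<1$. There is a measure $\kappa$ on $(0,1]$, finite away from zero, such that $\kappa((t,1])$ is the right derivative of $\omega$ at $t$ for $0<t<1$. Then $\omega(t)=\int(t\wedge h)\,\kappa(dh)$. By Tonelli's theorem,
$$\infty=\int_0^1\omega(t)\,t^{-1-\gamma}dt\le\frac1{\gamma(1-\gamma)}\int h^{1-\gamma}\kappa(dh).$$
Hence some compact interval $B\subset(0,1/n]$ satisfies $\omega(1)\le a<\infty$, where $a=\int_Bh^{1-\gamma}\kappa(dh)$. Put $\kappa_n(dh)=a^{-1}h^{1-\gamma}I_B(h)\,\kappa(dh)$. The required integral is at most $\omega(t)/a\le\omega(t)/\omega(1)$. ■
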